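# When Is the Function-Space KL Divergence Between Two ReLU Architectures Finite?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in function-space allows the prior and the approximate posterior to be different neural networks, provided the Kullback-Leibler (KL) divergence between them is finite. Burt et al. (2020) proved that it is infinite for single hidden layer ReLU networks of unequal width, and conjectured that this extends broadly to networks of different architectures. We determine how far their result extends. For input dimension and posterior widths at least two, we give a necessary and sufficient condition on the two lists of widths for the divergence between networks with Gaussian weights to be finite. The condition covers all depths, ReLU and leaky ReLU activations, and inputs ranging over $\mathbb R^d$ or a bounded domain. On $\mathbb R^d$ with Gaussian weights, the conjecture fails for ReLU and holds for leaky ReLU. On bounded domains it fails for both. The proof constructs an open set of networks whose layers can be located inside any generic network computing the same function, however wide or deep.

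## 1 Introduction

A Bayesian neural network (BNN) makes predictions through the distribution it induces on functions. Sun et al. (2019) and Ma et al. (2019) therefore proposed carrying out variational inference on that distribution directly. The prior and the approximate posterior then need not share a parameter space, so one might pair a large prior network with a small variational one. The resulting objective is useful only if the KL divergence between the two distributions on functions is finite.

Burt et al. (2020) showed that this can fail. Two single hidden layer ReLU networks on $\mathbb R^d$, with unequal widths and with densities on their parameters, induce mutually singular measures. They conjectured that the divergence is infinite far more generally, apart from trivial identifications such as a neuron whose outgoing weight is almost surely zero. Later methods avoid infinite divergences by using one architecture for both distributions (Rudner et al., 2022) or by changing the divergence (Cinquin and Bamler, 2024).

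We classify the pairs of architectures with finite divergence. A Gaussian prior can imitate a smaller network with positive probability, by leaving some neurons off everywhere and keeping some layers linear. This gives counterexamples to the conjecture in which every weight is standard normal. Our main result is the converse: every pair with finite divergence is explained by these two operations. For instance, a ReLU posterior with hidden widths $(50,50)$ has finite divergence from a prior with widths $(50,100)$, and infinite divergence from a prior with widths $(50,49,1000)$. Section 3 states the results, and the appendices prove them.

## 2 Background

**Notation.** Fix $\alpha\in[0,1)$ and let $\sigma(t)=\max(t,\alpha t)$. This is the ReLU if $\alpha=0$ and a leaky ReLU otherwise. An *architecture* is a list $\mathbf n=(n_1,\dots,n_L)$ of hidden widths, with $L\ge1$. We set $n_0=d$ and $n_{L+1}=1$. A parameter $\theta=(W_\ell,b_\ell)_{\ell=1}^{L+1}$ defines

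$$z_1(x)=W_1x+b_1,\qquad z_{\ell+1}(x)=W_{\ell+1}\sigma(z_\ell(x))+b_{\ell+1},\qquad f_\theta=z_{L+1}.$$

The input space $\mathcal X$ is either $\mathbb R^d$ or a bounded subset of $\mathbb R^d$ with non-empty interior. We give $\mathbb R^{\mathcal X}$ the product $\sigma$-algebra and write $g_{\mathbf n}(\theta)=f_\theta|_{\mathcal X}$. The approximate posterior is the pushforward $Q=g_{\mathbf n*}Q_\theta$ of a parameter distribution $Q_\theta$. The prior is $P=g_{\mathbf m*}P_\theta$, for an architecture $\mathbf m=(m_1,\dots,m_M)$ with the same activation. All densities are with respect to Lebesgue measure.

**The variational objective.** Given a likelihood $\ell_D$, function-space variational inference maximizes $\int\log\ell_D\,dQ-\mathrm D_{KL}(Q,P)$. This falls short of the log marginal likelihood by $\mathrm D_{KL}(Q,P_D)$, where $P_D$ is the exact posterior. We use two standard facts. First, $\mathrm D_{KL}(Q,P)=\infty$ if some event has $Q(E)>0=P(E)$. Second, applying a measurable map to both arguments cannot increase the divergence (the data processing inequality).

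**Identifiability of ReLU networks.** Phuong and Lampert (2020), Rolnick and Kording (2020) and Grigsby et al. (2023) give conditions under which a ReLU function determines its parameters. The closest work to ours is Grillo and Montúfar (2026). For input and hidden widths at least two, they construct open sets of parameters that are identifiable within their architecture. They also construct open sets whose functions have no generic shallower representation, which is the obstruction behind the ReLU case $M<L$ of our result. Gegenfurtner et al. (2026) study networks with two hidden layers, including the rigidity of the first layer and the factorizations realized by always-active neurons. To our knowledge, the comparison with an arbitrary second architecture, in particular a deeper one, has not been characterized.

Our proofs are self-contained but borrow several ideas. Reading the order of layers from crossings of activation boundaries is due to Rolnick and Kording (2020). Building such crossings layer by layer follows Grigsby et al. (2023), who also discuss neurons that are stably off. Expansion over paths is used by Stock and Gribonval (2022). Deepening a network with linear layers appears in Chen et al. (2016) and Bai et al. (2022).

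## 3 The KL divergence between different architectures

**An order on architectures.** A *placement* of $\mathbf n$ in $\mathbf m$ is a sequence $0=i_0<i_1<\dots<i_L<i_{L+1}=M+1$ such that

- **(A)** $m_{i_\ell}\ge n_\ell$ for $1\le\ell\le L$, with equality if $\alpha>0$;
- **(B)** $m_j\ge\min(n_\ell,n_{\ell+1})$ whenever $0\le \ell\le L$ and $i_\ell<j<i_{\ell+1}$.

**Definition 1.** We write $\mathbf n\preceq\mathbf m$ in each of the following cases.

1. $\mathcal X$ is bounded, and a placement exists.
2. $\mathcal X=\mathbb R^d$, $\alpha=0$, and a placement exists with $i_1=1$, $m_1=n_1$, and $m_j\ge2$ for $i_L<j\le M$.
3. $\mathcal X=\mathbb R^d$, $\alpha>0$, and $\mathbf m=\mathbf n$.

**The classification.** Call a parameter distribution *tame* if it has a bounded density and finite moments of all orders.

**Proposition 1.** Suppose $\mathbf n\preceq\mathbf m$. Let $Q_\theta$ be tame, and let $P_\theta$ have a density whose negative logarithm is bounded above by a polynomial. Then $\mathrm D_{KL}(Q,P)<\infty$.

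**Proposition 2.** Suppose $d,n_1,\dots,n_L\ge2$ and $\mathbf n\not\preceq\mathbf m$. There is an event $E$ such that $Q(E)>0$ whenever $Q_\theta$ has a positive density, and $P(E)=0$ whenever $P_\theta$ has a density. For such distributions, $\mathrm D_{KL}(Q,P)=\infty$.

The proofs are in Appendices A and B. Non-degenerate Gaussians, factorized or not, satisfy the hypotheses of both propositions. So for Gaussian weights and $d,n_1,\dots,n_L\ge 2$,

$$\mathrm D_{KL}(Q,P)<\infty\quad\Longleftrightarrow\quad Q\ll P\quad\Longleftrightarrow\quad\mathbf n\preceq\mathbf m .$$

The table gives some examples.

| Posterior | Prior | ReLU, $\mathbb R^d$ | ReLU, bounded | Leaky, $\mathbb R^d$ | Leaky, bounded |
|---|---|---|---|---|---|
| (50) | (100) | ∞ | finite | ∞ | ∞ |
| (50) | (50, 1) | ∞ | finite | ∞ | finite |
| (50) | (50, 2) | finite | finite | ∞ | finite |
| (50, 50) | (50, 100) | finite | finite | ∞ | ∞ |
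| (50, 50) | (51, 51, 51) | ∞ | finite | ∞ | ∞ |
| (50, 50) | (50, 49, 1000) | ∞ | ∞ | ∞ | ∞ |

**Remark 1.** Consider Gaussian ReLU networks with $d\ge2$ and constant widths $n,m\ge2$. On $\mathbb R^d$, the divergence is finite exactly when $m=n$ and $M\ge L$. On a bounded domain, it is finite exactly when $m\ge n$ and $M\ge L$. In particular, the single hidden layer result of Burt et al. (2020) depends on the inputs being unbounded.

**Remark 2.** Proposition 2 cannot be strengthened to mutual singularity. Take $\alpha=0$, $L,M\ge2$ and positive densities. If every weight and bias of the second hidden layer is negative, the network is constant, and the output bias gives this constant a positive density. So $Q$ and $P$ each have a component equivalent to Lebesgue measure on the constant functions.

**The gap in the evidence lower bound.** Even when the objective is finite, a mismatch of architectures prevents it from being tight.

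**Proposition 3.** Let $\mathbf n\ne\mathbf m$, with $d$ and all hidden widths at least two. Let $P_\theta$ have a positive density, and let $\ell_D$ be positive and $P$-integrable. There is a $\delta>0$ such that $\mathrm D_{KL}(Q,P_D)\ge\delta$ for every $Q_\theta$ with a positive density.

**Conclusions.** For Gaussian BNNs with these activations, whether the function-space objective is finite can be read off from the widths before training. The answer depends on the input domain and on whether the activation leaks. We have not classified the cases where $d=1$ or the posterior has a hidden layer of width one; there we prove only the sufficient condition of Proposition 1. Sharp estimates of the divergence in the finite cases also remain open.

## Appendix A. The divergence is finite when $\mathbf n\preceq\mathbf m$

### A.1 Preliminaries

We enlarge a random network without changing its function, while keeping its parameter distribution tame. By Fubini's theorem and a change of variables, tameness is preserved by each of the following steps.

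- Append coordinates drawn uniformly from a box of fixed size, whose position is a polynomially bounded function of the existing coordinates.
- Replace a block $y$ of coordinates by $Ay+a$, where $A$ and $a$ are polynomially bounded functions of the other coordinates and $|\det A|$ is bounded away from zero.

The two operations below are compositions of such steps. All draws are uniform. When $\mathcal X$ is bounded, $R$ denotes a polynomial in the parameters that bounds the absolute weighted input of each new neuron on $\mathcal X$. When $\mathcal X=\mathbb R^d$, we take $R=0$.

**Adding a neuron ($\alpha=0$).** Draw its incoming and outgoing weights from $[-2,-1]$ and its bias from $[-R-1,-R]$. If $\mathcal X$ is bounded, its output is zero on $\mathcal X$. The same holds on $\mathbb R^d$ if the neuron is not in the first hidden layer, since its inputs are then non-negative.

**Inserting a layer of width $w$.** Let $y\mapsto Wy+b$, with $W\in\mathbb R^{s'\times s}$, be one of the affine maps of the network. We replace it by

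$$y\mapsto U\sigma(Vy+c)+(b-Uc),\qquad U\in\mathbb R^{s'\times w},\quad V\in\mathbb R^{w\times s},\quad UV=W.$$

Write $UV=U_1V_1+U_2V_2$ in blocks. We choose the factors in one of three ways.

1. If $w\ge s$, draw $V$ from a small compact box of positive matrices whose top $s\times s$ block $V_1$ is invertible. Draw $U_2$ from a unit box, and replace $W$ by $U_1=(W-U_2V_2)V_1^{-1}$.
2. If $w\ge s'$, apply choice 1 to $W^{\mathsf T}$ and transpose the factorization.
3. If $s'=1$ and $w=2$, draw $(U_1,U_2)$ from $[1,2]\times[-2,-1]$, and draw the entries of $V_2$ from $\max_i|W_i|+[0,1]$. Replace $W$ by $V_1=(W-U_2V_2)/U_1$, which is non-negative.

Then draw $c$ from $[R,R+1]^w$ and replace $b$ by $b-Uc$. The function is unchanged provided $Vy+c\ge0$ for every $y$ reached from $\mathcal X$. This always holds if $\mathcal X$ is bounded. On $\mathbb R^d$ with $\alpha=0$, it holds for choices 1 and 3 when the new layer follows a hidden layer, since then $V\ge0$ and $y\ge0$.

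### A.2 Proof of Proposition 1

We first check that these operations turn $\mathbf n$ into $\mathbf m$. There is nothing to do in case 3 of Definition 1.

In case 1, fill the gap between the original layers $\ell$ and $\ell+1$ one layer at a time. Always insert next to the narrower of these two original layers, beginning with the layer that should end up farthest from it. By (B), choice 1 or 2 applies each time. If $\alpha=0$, finish by adding neurons to the layers $i_\ell$.

In case 2, choice 1 duplicates any entry of the list of hidden widths. For each $1\le\ell<L$, duplicate the smaller of $n_\ell$ and $n_{\ell+1}$ a total of $i_{\ell+1}-i_\ell-1$ times. Append $M-i_L$ layers of width two by choice 3. The resulting list has length $M$, begins with $m_1$, and is entrywise at most $\mathbf m$. Finish by adding neurons to layers other than the first.

We obtain a tame distribution $Q'_\theta$ with $g_{\mathbf m*}Q'_\theta=Q$. Let $q'$ and $p$ be the densities of $Q'_\theta$ and $P_\theta$. By data processing,

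$$\mathrm D_{KL}(Q,P)\le \mathrm D_{KL}(Q'_\theta,P_\theta)\le\log\|q'\|_\infty+\int(-\log p)\,dQ'_\theta<\infty.\qquad\blacksquare$$

## Appendix B. The divergence is infinite when $\mathbf n\not\preceq\mathbf m$

Section B.1 shows that two generic networks computing the same function have corresponding activation patterns. Section B.2 constructs networks with a prescribed family of patterns. Section B.3 uses that family to find a placement.

### B.1 Preliminary Definitions and Lemmas

A parameter is *generic* if its coordinates are algebraically independent over the field $\mathbb Q(\alpha)$. The non-generic parameters form a countable union of zero sets of non-zero polynomials, and so a Borel null set.

"Neuron" always means hidden neuron. A *pattern* is a tuple $\xi=(\xi_1,\dots,\xi_L)$ with $\xi_\ell\in\{\alpha,1\}^{n_\ell}$. A neuron is *on* if its entry is $1$, and *off* otherwise. A pattern is *live* if no $\xi_\ell$ is the zero vector. For arbitrary real vectors $\xi_\ell$, define

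$$Z_1^\xi(x)=W_1x+b_1,\qquad Z^\xi_{\ell+1}=W_{\ell+1}\operatorname{diag}(\xi_\ell)Z^\xi_\ell+b_{\ell+1},\qquad F^\xi=Z^\xi_{L+1},$$

and $T(\xi)=\xi_1\otimes\dots\otimes\xi_L$. We write $Z_u^\xi$ for the coordinate belonging to neuron $u$. The affine function $F^\xi$ depends affinely on each $\xi_\ell$ separately, and its gradient $\nabla F^\xi$ depends linearly on each.

An input is *regular* if no neuron's pre-activation vanishes there. The signs of the pre-activations then give a pattern $\xi$, and $f_\theta=F^\xi$ nearby.

**Lemma 1.** Let $\theta$ be generic, for any architecture.

1. The regular inputs form an open dense set.
2. For patterns $\xi^k$ and scalars $c_k\in\mathbb Q(\alpha)$, we have $\sum_k c_k\nabla F^{\xi^k}=0$ if and only if $\sum_k c_kT(\xi^k)=0$. In particular, $F^\xi$ is non-constant exactly when $\xi$ is live.
3. If $\xi,\eta$ are patterns, $\xi$ is live and $F^\xi=F^\eta$, then $\xi=\eta$.
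4. If $\xi$ is live and $u\neq v$, then $Z_u^\xi$ and $Z_v^\xi$ are non-constant and have different zero hyperplanes.

*Proof.* (1) The constant term of $Z_u^\xi$ is the bias of $u$ plus a polynomial in other coordinates, so it is non-zero. The non-regular inputs therefore form a closed subset of a finite union of hyperplanes.

(2) The derivative $\partial_iF^\xi$ is a sum over paths from input $i$ to the output. Each path contributes the product of its weights times the corresponding entry of $T(\xi)$. Distinct paths give distinct monomials.

(3) Expand $F^\xi(0)$ in the same way. The monomials containing a bias of layer $\ell$ have the entries of $\xi_\ell\otimes\dots\otimes\xi_L$ as coefficients. So these tensors agree for $\xi$ and $\eta$, for every $\ell$. As $\xi$ is live, downward induction gives $\xi_\ell=\eta_\ell$.

(4) The path expansion shows that $\partial_1Z_u^\xi$ and $\partial_1Z_v^\xi$ are non-zero. Assume that $v$ is not in an earlier layer than $u$. Equal zero hyperplanes would give $\partial_1Z^\xi_u\cdot Z^\xi_v(0)-\partial_1Z^\xi_v\cdot Z^\xi_u(0)=0$. But this is a non-zero polynomial in $\theta$, because the bias of $v$ has coefficient $\partial_1Z_u^\xi$ in it. $\blacksquare$

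Two patterns differing in a single neuron $u$ are *linked* if a continuous path in $\operatorname{int}\mathcal X$ joins regular inputs with these patterns, and no neuron other than $u$ has zero pre-activation on the path. Since paths are compact, being linked is an open condition on $\theta$.

**Lemma 2.** Let $\theta,\theta'$ be generic parameters for $\mathbf n,\mathbf m$, with $f_\theta=f_{\theta'}$ on $\mathcal X$. Use primes for objects belonging to $\theta'$. For each live pattern $\xi$ of $\theta$ occurring in $\operatorname{int}\mathcal X$, there is a unique pattern $\xi'$ with $F'^{\,\xi'}=F^\xi$. Moreover:

1. $\xi'$ is live. It is the pattern of $\theta'$ at each input of $\operatorname{int}\mathcal X$ that is regular for both networks and has pattern $\xi$ under $\theta$.
2. The map $\xi\mapsto\xi'$ is injective. A $\mathbb Q(\alpha)$-linear relation holds among the $T(\xi)$ if and only if it holds among the $T(\xi')$.
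3. If $\xi,\eta$ are live and linked, then $\xi',\eta'$ differ in exactly one neuron.

*Proof.* Inputs as in (1) exist by Lemma 1(1), and near each of them the two affine pieces agree. Existence, uniqueness, (1) and (2) now follow from Lemma 1(2,3).

For (3), let $u$ be the neuron in which $\xi,\eta$ differ. At some point of the linking path, $u$ is the only neuron with zero pre-activation. The hyperplane $H=\{Z_u^\xi=0\}$ splits a small ball around this point into open halves with patterns $\xi$ and $\eta$. Suppose $\xi',\eta'$ differ in neuron $v$. By (1), density and continuity, $z'_v$ is non-negative on one closed half and non-positive on the other, and it equals $Z'^{\,\xi'}_v$ on the closed half belonging to $\xi$. So $Z'^{\,\xi'}_v$ vanishes on $H$. Lemma 1(4) allows at most one such $v$, and injectivity requires at least one. $\blacksquare$

### B.2 An open set of networks with prescribed patterns

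Label the neurons of layer $\ell$ by $0,\dots,n_\ell-1$. Let $\mathbf 1$ be the pattern with every neuron on, and $\mathbf 1^u$ the pattern with only $u$ off. For $1\le\ell<L$, $0\le k<n_\ell$ and $0\le j<n_{\ell+1}$, let $\xi^{\ell,k,j}$ be the pattern whose off neurons are the last $k$ neurons of layer $\ell$ and neurons $1,\dots,j$ of layer $\ell+1$. All these patterns are live when the widths are at least two.

**Lemma 3.** Let $d,n_1,\dots,n_L\ge2$. There is a non-empty open set $\mathcal U$ of parameters for $\mathbf n$ with the following properties.

- **(W1)** $\mathbf 1$ is linked to every $\mathbf 1^u$.
- **(W2)** $\xi^{\ell,k,j}$ is linked to $\xi^{\ell,k+1,j}$ and to $\xi^{\ell,k,j+1}$, whenever these are defined.
- **(W3)** If $\mathcal X=\mathbb R^d$ and $\alpha=0$, then $f_\theta(te_1)\to\pm\infty$ as $t\to\pm\infty$.
- **(W4)** If $\mathcal X=\mathbb R^d$, then some $a\in\mathbb R^d$ satisfies $\langle\nabla Z_u^{\mathbf 1},a\rangle>0$ for every neuron $u$.

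*Proof.* We construct one network, first for $\mathcal X=\mathbb R^d$. Define $B_n:\mathbb R^2\to\mathbb R^n$ by

$$B_n(p,q)_0=nq-p+1,\qquad B_n(p,q)_i=p-iq+i^2\quad(1\le i<n).$$

For a small $\varepsilon\in(0,1]$, set $(p_1,q_1)=(x_1,x_2)$ and

$$z_\ell=B_{n_\ell}(p_\ell,q_\ell),\qquad(p_{\ell+1},q_{\ell+1})=\varepsilon\big(\sigma(z_{\ell,n_\ell-1}),\,\sigma(z_{\ell,0})\big),\qquad f=p_{L+1}-q_{L+1}.$$

This is a network with architecture $\mathbf n$. Two observations let us treat its layers separately.

*Earlier layers.* Fix $\delta\in(0,1]$, and let $O_\delta=\{p>0,\ q>0,\ p+q\ge\delta\}$. Given $(\bar p,\bar q)\in O_\delta$, put

$$q=\frac{\bar p+\bar q}{\varepsilon}-(n-1)^2-1,\qquad p=(n-1)q+\frac{\bar p}{\varepsilon}-(n-1)^2.$$

Then $B_n(p,q)_{n-1}=\bar p/\varepsilon$ and $B_n(p,q)_0=\bar q/\varepsilon$. For $1\le i<n$,

$$B_n(p,q)_i=\bar p/\varepsilon+(n-1-i)(q-n+1-i).$$

For small $\varepsilon$ we have $q\ge2n$ throughout $O_\delta$. All components of $B_n(p,q)$ are then positive, and $(p,q)\in O_\delta$. Iterating, every path in $O_\delta$ is traced by $(p_\ell,q_\ell)$ along some path of inputs on which all layers before $\ell$ are on.

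*Later layers.* Every component of $B_n(0,0)$ is positive. If $(p_\ell,q_\ell)$ stays in a bounded set independent of $\varepsilon$, then all later pairs are $O(\varepsilon)$. For small $\varepsilon$, all layers after $\ell$ are therefore on.

We use finitely many paths below, so a single $\delta$ and then a single $\varepsilon$ suffice.

(W1) Let $n=n_\ell$ and $1\le i<n$. At $(i^2,2i)$, component $j\ge1$ of $B_n$ equals $(i-j)^2$, and component $0$ is positive. At $(n+1,1)$, component $0$ vanishes and the others are positive. Short horizontal segments through these points, together with the two observations, give the links.

(W2) Let $n=n_\ell$. On the strip $0<\tau<n-\tfrac34$, $r>0$, consider

$$(p_\ell,q_\ell)=\frac{r}{\varepsilon(n-\tau)}\,(\tau,1),\qquad\gamma(\tau)=\frac{\sigma(\tau-n+1)}{n-\tau}<\frac13.$$

As $\varepsilon\to0$, we have $(p_{\ell+1},q_{\ell+1})\to(r\gamma,r)$ and, for $i,j\ge1$,

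$$\varepsilon z_{\ell,0}\to r,\qquad\varepsilon z_{\ell,i}\to\frac{r(\tau-i)}{n-\tau},$$

$$z_{\ell+1,0}\to(n_{\ell+1}-\gamma)r+1,\qquad z_{\ell+1,j}\to j^2-(j-\gamma)r,$$

uniformly on compact subsets of the strip. In the limit, both neurons labelled $0$ are on. Neuron $i$ of layer $\ell$ is off when $\tau<i$. Neuron $j$ of layer $\ell+1$ is off when $r>r_j(\tau)=j^2/(j-\gamma(\tau))$. Since $2\gamma<1$, the continuous functions $r_j$ increase strictly with $j$.

The lines $\tau=i$ and the graphs of the $r_j$ thus cut the strip into a grid, whose cells have the patterns $\xi^{\ell,k,j}$. Join each pair of neighbouring cells by a path meeting only the curve that separates them. By uniform convergence and the two observations, these paths give links for small $\varepsilon$.

(W3) The limits of $f_\theta(\pm te_1)/t$ as $t\to+\infty$ are the values at $\pm e_1$ of the network with its biases removed. For $\alpha=0$ and $s>0$, one bias-free layer maps

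$$(s,0)\mapsto\varepsilon(s,0),\qquad(-s,0)\mapsto\varepsilon(0,s),\qquad(0,s)\mapsto\varepsilon(0,ns).$$

So the value is positive at $e_1$ and negative at $-e_1$. These strict signs persist under small changes of $\theta$.

(W4) Given $\bar p,\bar q>0$, put $q=(\bar p+\bar q)/\varepsilon$ and $p=(n-1)q+\bar p/\varepsilon$. Then $p,q>0$. At $(p,q)$, the bias-free layer has every neuron on and returns $(\bar p,\bar q)$. Pulling $(1,1)$ back through all layers gives $a$.

If $\mathcal X$ is bounded, make an invertible affine change of the input that moves the finitely many paths into $\operatorname{int}\mathcal X$. In either case, the required properties hold on a neighbourhood of the resulting parameter. $\blacksquare$

### B.3 Recovering a placement

**Lemma 4.** Let $\theta\in\mathcal U$ be generic, and let $\theta'$ be a generic parameter for any architecture $\mathbf m$. If $f_\theta=f_{\theta'}$ on $\mathcal X$, then $\mathbf n\preceq\mathbf m$.

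*Proof.* Let $\omega=\mathbf 1'$. By (W1) and Lemma 2, $(\mathbf 1^u)'$ differs from $\omega$ in a single neuron $\phi(u)$, and $\phi$ is injective.

**Step 1: $\phi$ sends each layer into a single layer.** Fix $\ell$. Let $A_j$ be the set of neurons of layer $\ell$ that $\phi$ sends to layer $j$. Put $\eta_j=\sum_{u\in A_j}\pm e_{\phi(u)}\in\mathbb R^{m_j}$, with sign $+$ exactly when $\phi(u)$ is on in $\omega$. Write $T(\xi)[j\to y]$ for $T(\xi)$ with its $j$th factor replaced by $y$. Then

$$\sum_{u\in A_j}\big(T(\mathbf 1)-T(\mathbf 1^u)\big)=(1-\alpha)\,T(\mathbf 1)[\ell\to1_{A_j}],\tag{1}$$

$$\sum_{u\in A_j}\big(T(\omega)-T((\mathbf 1^u)')\big)=(1-\alpha)\,T(\omega)[j\to\eta_j].\tag{2}$$

The sum of (1) over $j$ is $(1-\alpha)T(\mathbf 1)$. Transferring this relation by Lemma 2(2) gives

$$\sum_jT(\omega)[j\to\eta_j]=T(\omega).$$

Choose $j$ with $A_j\neq\emptyset$. Apply to the $j$th tensor factor any linear functional vanishing on $\omega_j$. This kills the right side, and every term on the left except the $j$th. As $\omega$ is live, the functional must vanish on $\eta_j$. Hence $\eta_j=\lambda\omega_j$ for some $\lambda\in\mathbb Q(\alpha)$.

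So (2) equals $\lambda(1-\alpha)T(\omega)$. Transferring this relation back to (1) shows that every entry of the indicator vector $1_{A_j}$ equals $\lambda$. Thus $A_j$ is the whole of layer $\ell$, and $\lambda=1$. Set $i_\ell=j$. Since $\omega_j=\eta_j$ has no negative entries,

$$\omega_{i_\ell}\text{ is the indicator vector of }\phi(\text{layer }\ell).\tag{3}$$

This proves (A), because $\omega$ has no zero entries when $\alpha>0$. Since $\phi$ is injective, (3) also shows that the $i_\ell$ are distinct.

**Step 2: the grid patterns correspond under $\phi$.** For a real tuple $\xi$, let $\hat\xi$ have entry $\xi_u$ at $\phi(u)$ and agree with $\omega$ elsewhere. Put

$$\Delta(\xi)=F'^{\,\hat\xi}-F^\xi.$$

For a live pattern occurring in $\operatorname{int}\mathcal X$, we have $\Delta(\xi)=0$ exactly when $\xi'=\hat\xi$. By Step 1, $\Delta$ is affine in each $\xi_\ell$, and by (3), $\nabla\Delta$ is linear in each. Since $\Delta$ vanishes at $\mathbf 1$ and at every $\mathbf 1^u$,

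$$\Delta(\xi)=0\quad\text{if $\xi$ differs from $\mathbf 1$ in at most one layer.}\tag{4}$$

Fix $\ell<L$ and abbreviate $\xi^{k,j}=\xi^{\ell,k,j}$. We show by induction on $k+j$ that $(\xi^{k,j})'=\hat\xi^{k,j}$. If $k=0$ or $j=0$, this is (4). Otherwise, by (W2) and Lemma 2(3), $(\xi^{k,j})'$ differs in one neuron from each of $\hat\xi^{k-1,j}$ and $\hat\xi^{k,j-1}$. The only such patterns are $\hat\xi^{k,j}$ and $\hat\xi^{k-1,j-1}$. Injectivity excludes the latter.

The layer $\ell$ vectors of these patterns span $\mathbb R^{n_\ell}$, since successive differences give $e_1,\dots,e_{n_\ell-1}$ and the all-ones vector supplies $e_0$. The same holds in layer $\ell+1$. By bilinearity,

$$\nabla\Delta(\xi)=0\quad\text{if $\xi$ differs from $\mathbf 1$ only in layers $\ell$ and $\ell+1$.}\tag{5}$$

**Step 3: $\phi$ preserves the order of layers.** For $u$ in layer $\ell$, write $Z_u=Z_u^{\mathbf 1}$. At $\mathbf 1$, we have $\partial F^\xi/\partial\xi_u=\beta_uZ_u$, where $\beta_u=W_{L+1}\cdots W_{\ell+1}e_u$ is non-zero by genericity. The same derivative of $F'^{\,\hat\xi}$ has the form $\beta'_uZ'_u$, where $Z'_u=Z'^{\,\omega}_{\phi(u)}$ and $\beta'_u$ is a scalar. The two derivatives agree by (4), so $\beta'_u\ne0$ and

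$$Z'_u=c_uZ_u,\qquad c_u=\beta_u/\beta'_u\neq0.\tag{6}$$

Let $v$ be a neuron in layer $\ell+1\le L$. By (5), at $\xi=\mathbf 1$,

$$\frac{\partial^2\,\nabla F'^{\,\hat\xi}}{\partial\xi_u\,\partial\xi_v}=\frac{\partial^2\,\nabla F^{\xi}}{\partial\xi_u\,\partial\xi_v}=\beta_v(W_{\ell+1})_{vu}\nabla Z_u\neq0.\tag{7}$$

If $i_{\ell+1}<i_\ell$, the left side is a multiple of $\nabla Z'_v$, and hence of $\nabla Z_v$. This is impossible, because $\nabla Z_u$ and $\nabla Z_v$ are linearly independent. Indeed, the determinant of their first two coordinates is a non-zero polynomial in $\theta$. It equals $1$ for weights in $\{0,1\}$ that route $x_1$ to $u$ and $x_2$ to $v$ along disjoint paths, and such paths exist since $d,n_1,\dots,n_L\ge2$. Therefore $i_1<\dots<i_L$.

**Step 4: the weights agree up to rescaling.** In the second network, replace the activation of each neuron outside the image of $\phi$ by multiplication by its entry of $\omega$. By (3), those neurons in the layers $i_\ell$ then output zero. Composing the affine maps between consecutive layers $i_\ell$ gives a parameter $(\tilde W_\ell,\tilde b_\ell)_{\ell=1}^{L+1}$ for $\mathbf n$, with $\tilde F^\xi=F'^{\,\hat\xi}$ for all $\xi$.

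Let $C_\ell=\operatorname{diag}(c_u:u\in\text{layer }\ell)$, with $C_0=I$ and $C_{L+1}=1$. We claim that

$$\tilde W_{\ell+1}=C_{\ell+1}W_{\ell+1}C_\ell^{-1}\qquad(0\le\ell\le L).\tag{8}$$

For $\ell=0$ and $\ell=L$, these are the two identities in (6). For the other $\ell$, the left side of (7) equals $\beta'_v(\tilde W_{\ell+1})_{vu}c_u\nabla Z_u$, which gives (8).

By (8) and genericity, $\tilde W_{\ell+1}$ has rank $\min(n_\ell,n_{\ell+1})$. It factors through $\mathbb R^{m_j}$ for each $i_\ell<j<i_{\ell+1}$. This proves (B), and completes the proof for bounded $\mathcal X$.

**Step 5: unbounded inputs.** Let $\mathcal X=\mathbb R^d$. By (6) and $\Delta(\mathbf 1)=0$, we have $\tilde Z_\ell^{\mathbf 1}=C_\ell Z_\ell^{\mathbf 1}$ for $1\le\ell\le L+1$. Together with (8), this gives $\tilde b_\ell=C_\ell b_\ell$. Diagonal matrices commute, so $\tilde Z^\xi_\ell=C_\ell Z^\xi_\ell$ for every $\xi$. Thus $\Delta$ vanishes identically.

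Let $S$ be the set of inputs that are regular for both networks and have a live pattern. By Lemma 2,

$$\text{wherever $\theta$ has pattern $\xi$ on $S$, the network $\theta'$ has pattern $\hat\xi$.}\tag{9}$$

In particular, each neuron outside the image of $\phi$ has constant sign on $S$.

*Suppose $\alpha=0$.* Patterns that are not live produce only finitely many function values. By (W3) and density, $te_1$ therefore lies in the closure of $S$ for all large $|t|$. Each first-layer neuron of $\theta'$ has a non-zero weight on $x_1$, so it takes both signs on $S$ and lies in the image of $\phi$. Hence $i_1=1$ and $m_1=n_1$.

If $m_j=1$ for some $i_L<j\le M$, then (9) gives constants $\kappa_0,\kappa_1$ with $f_{\theta'}=\kappa_0+\kappa_1\sigma(z'_j)$ on $S$. This function is bounded above or below, which contradicts (W3). So case 2 of Definition 1 holds.

*Suppose $\alpha>0$.* Every pattern is live, so $S$ is dense. If $\mathbf m\ne\mathbf n$, then by (A) some hidden layer of $\mathbf m$ is not among the $i_\ell$. Let $j$ be the first such layer, and let $v$ be one of its neurons. All neurons in earlier layers lie in the image of $\phi$.

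Put $\nu=\nabla Z'^{\,\omega}_v$, which is non-zero by Lemma 1(4). The directions in (W4) form an open set, so we can choose one, $a$, with $\langle\nu,a\rangle\ne0$. For large $t$, induction over the layers shows that every neuron of $\theta$ is on at $ta$ and off at $-ta$. By (9) and continuity,

$$z'_v(ta)=t\langle\nu,a\rangle+O(1),\qquad z'_v(-ta)=-\alpha^{j-1}t\langle\nu,a\rangle+O(1).$$

So $z'_v$ takes both signs on $S$, a contradiction. Hence $\mathbf m=\mathbf n$. $\blacksquare$

### B.4 Proof of Proposition 2

By inner regularity, there is a compact set $K\subset\mathcal U$ of positive Lebesgue measure consisting of generic parameters. Let $\mathcal X_0$ be a countable dense subset of $\mathcal X$, and let $\pi:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X_0}$ be restriction. The map $\pi\circ g_{\mathbf n}$ is continuous, so $\pi(g_{\mathbf n}(K))$ is compact. It is measurable, because the Borel and product $\sigma$-algebras agree on a countable product of real lines. Define

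$$E=\pi^{-1}\big(\pi(g_{\mathbf n}(K))\big).$$

If $Q_\theta$ has a positive density, then $Q(E)\ge Q_\theta(K)>0$.

If $g_{\mathbf m}(\theta')\in E$, then $f_{\theta'}$ agrees with some $f_\theta$, $\theta\in K$, on $\mathcal X_0$. By continuity they agree on $\mathcal X$. Since $\mathbf n\not\preceq\mathbf m$, Lemma 4 shows that $\theta'$ is not generic. So $g_{\mathbf m}^{-1}(E)$ is a null set, and $P(E)=0$ whenever $P_\theta$ has a density. $\blacksquare$

### B.5 Proof of Proposition 3

The measures $P_D$ and $P$ have the same null sets. If $\mathbf n\not\preceq\mathbf m$, Proposition 2 therefore gives $\mathrm D_{KL}(Q,P_D)=\infty$.

Otherwise $\mathbf m\not\preceq\mathbf n$. Indeed, placements in both directions would force $L=M$ and $i_\ell=\ell$, and then $\mathbf m=\mathbf n$ by (A). Apply Proposition 2 with the architectures exchanged. It gives an event $E$, independent of $Q_\theta$, with $P_D(E)>0$ and $Q(E)=0$. Data processing applied to the indicator of $E$ yields

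$$\mathrm D_{KL}(Q,P_D)\ge-\log\big(1-P_D(E)\big)\ge P_D(E),$$

so we may take $\delta=P_D(E)$. $\blacksquare$
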